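# Continuous n-Term Algorithms and Non-Linear Widths of Convex Hulls and Solid Classes

Claude

*Autonomous unpublished manuscript*

We ask when a prescribed family $\Phi$ in a real normed space is as good, for approximating a compact convex class $W$, as the best continuous method with $n$ parameters. Suppose that $W$ is solid with respect to $\Phi$, that is, defined by a restriction on the moduli of the coefficients. If its Alexandroff widths have order $n^{-r}\log^b n$ with $r>1$, we prove that this order is attained by continuous algorithms of $n$-term approximation from $\Phi$. No relation between $\Phi$ and the norm is assumed. In $L_q$, $1<q\le\infty$, the condition $r>\max\{1/2,1-1/q\}$ suffices, and the underlying inequality fails at and below this value. If $W$ is the closed convex hull of $\Phi$, no decay condition is needed: a continuous algorithm with $Cn$ terms has error at most $C$ times the $n$th width.

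## 1. INTRODUCTION

Let $X$ be a real normed space, $\Phi=\{\varphi_i\}$ a family of its elements, and $W\subset X$ a compact set. We write $\sigma_n(W,\Phi)$ for the supremum over $f\in W$ of the distance from $f$ to the linear combinations of $n$ elements of $\Phi$. A *continuous $n$-term algorithm* is a mapping
$$S(f)=\sum_{i\in Q}x_i(f)\varphi_i,\qquad f\in W,$$
where $Q$ is finite, the functions $x_i$ are continuous, and at most $n$ of them are non-zero at each $f$. Put
$$\sigma_n^c(W,\Phi):=\inf_S\sup_{f\in W}\|f-S(f)\|.$$

The Alexandroff width is
$$a_n(W):=\inf_{G,K}\sup_{f\in W}\|f-G(f)\|,$$
where $K\subset X$ is a compact polyhedron of dimension at most $n$ and $G:W\to K$ is continuous. It is a lower bound for the manifold width of [2] and for the widths $\alpha_n,\beta_n,\tau_n'$ of [5]. The range of a continuous $n$-term algorithm lies in such a polyhedron, so
$$a_n(W)\le\sigma_n^c(W,\Phi).\tag{1}$$
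We also use the entropy number $e_n(W)$, the infimum of the radii for which $2^n$ balls cover $W$, and put $\gamma_n(W):=\min\{a_n(W),e_n(W)\}$. The symbols $\ll$ and $\asymp$ denote inequality and equality up to factors independent of $n$.

The two sides of (1) have the same order for Besov classes and wavelets, by DeVore, Kyriazis, Leviatan and Tikhomirov [3]. Dinh Dung [5] proved this for classes of mixed smoothness in $L_q$, $1<q<\infty$, and a dictionary $\mathbf V$ of de la Vallée Poussin kernels. In these works the two sides are computed separately, using a description of the norm of $X$ in terms of the coefficients. We show that their agreement is a general fact which needs no such description.

Call a set $B$ of finitely supported sequences *solid* if $x\in B$ and $|x_i'|\le|x_i|$ for all $i$ imply $x'\in B$. Call $W$ *$\Phi$-solid* if it is the closure of $\{\sum x_i\varphi_i:x\in B\}$ for a solid $B$. Classes given by a lattice norm of wavelet, frame or atomic coefficients are of this kind. The elements of $\Phi$ need not be linearly independent.

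Let the dual space $X^*$ have type $p\in[1,2]$ with constant $K_p$. We use this only in the form
$$\mathbb E\Big\|\sum_{l=1}^L\pm\xi_l\Big\|\le K_pL^{1/p},\qquad \xi_l\in X^*,\ \|\xi_l\|\le1,\tag{2}$$
with independent uniform signs. *Every* space satisfies (2) with $p=1$ and $K_1=1$.

Our main result is that, for every compact convex $\Phi$-solid class and every $r>1/p$,
$$\sigma^c_{Cn}(W,\Phi)\le C'\sup_{k\ge n}(k/n)^r a_k(W),\qquad n\ge1.\tag{3}$$
Here $C$ is absolute and $C'$ depends only on $r,p,K_p$. In particular, for such classes,
$$a_n(W)\asymp n^{-r}\log^bn,\quad r>1/p\qquad\Longrightarrow\qquad\sigma_n^c(W,\Phi)\asymp a_n(W).\tag{4}$$
For $\sigma_{Cn}$ in place of $\sigma^c_{Cn}$, inequality (3) holds without convexity and with $\gamma_k$ in place of $a_k$.

For $X=L_q$, $1<q\le\infty$, the condition on $r$ reads
$$r>r_q:=\max\{1/2,\,1-1/q\}.$$
We show that (3) fails by a power of $n$ for every $0<r\le r_q$.

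For convex hulls there is no threshold. If $W=\overline{\operatorname{conv}}\,\Phi$ is compact, then in every normed space
$$\sigma^c_{Cn}(W,\Phi)\le C\,a_n(W),\qquad n\ge1,\tag{5}$$
with an absolute constant $C$. Thus the widths of any compact convex set are attained, up to absolute factors in the error and in $n$, by continuously chosen convex combinations of its extreme points.

The closest earlier result on solid classes known to us is Donoho's theorem [8]. It identifies the optimal compression exponent of a class that is solid with respect to an orthonormal basis of a Hilbert space $X$. For convex hulls, and without continuity, there are Maurey's lemma [15] and the discrepancy bounds of Reis and Rothvoss [16]. In Hilbert space there are also the entropy bound of Li and Siegel [14] and Winckelman's comparison with Gelfand widths [19]. The Hilbert space threshold $1/2$ is familiar from the comparison of sampling numbers with linear widths [7, 12].

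The proofs have two main steps. The first turns a random choice of terms into a continuous one over a parameter space of dimension $n$. The second rescales $\Phi$ so that a solid class lies, up to an arbitrarily small error, in a convex hull to which the first step applies. We give no estimate of computational cost or of the modulus of continuity. For $L_1$ our results only place the threshold between $1/2$ and $1$.

Section 2 contains the topological and probabilistic tools. Section 3 treats finite convex hulls, and Section 4 constructs the rescaling. In Section 5 we prove (3)–(5). Section 6 shows that the threshold is sharp and gives an example.

## 2. RANDOM SETS DEPENDING ON A PARAMETER AND OTHER AUXILIARIES

Throughout, $n\ge1$, $[N]:=\{1,\dots,N\}$, and $Y$ is a compact metric space with covering dimension $\dim Y$. We use the following standard facts.

(a) The Sauer–Shelah lemma [17]: a family of more than $\sum_{i<k}\binom Mi$ subsets of an $M$-element set shatters some $k$-element set, that is, has all possible traces on it. Its use for finding $\ell_1$-subsystems follows Elton [10].

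(b) For $\delta\le1/2$ we have $\sum_{i\le\delta M}\binom Mi\le2^{H(\delta)M}$, where $H$ is the binary entropy. Here $H(0.0016)<0.018$, $H(0.02)<0.15$, $H(0.1)<0.47$ and $H(0.25)<0.82$.

(c) Let $C(y)$, $y\in Y$, be non-empty convex sets in a finite-dimensional space, and let $\{y:v\in C(y)\}$ be open for each $v$. Then a partition of unity gives a continuous selection $v(y)\in C(y)$.

(d) If $\dim Y\le n$, the mappings omitting $0$ are dense in $C(Y,\mathbf R^{n+1})$ [13, Chapter VI].

**LEMMA 1.** *Let $a>a_n(W)$ and let $F:S^{2n+1}\to W$ be continuous. Then $\|F(y)-F(-y)\|\le2a$ for some $y$.*

*Proof.* Take $G:W\to K$ with error at most $a$ and $\dim K\le n$. Since $K$ embeds in $\mathbf R^{2n+1}$, the Borsuk–Ulam theorem gives $y$ with $G(F(y))=G(F(-y))$. ∎

**LEMMA 2.** *Let $\dim Y\le n$, and let $A(y)$ be a continuous family of $N\times N$ matrices of rank at least $n+1$. Then there is a continuous family of Euclidean unit vectors $w(y)$ in the range of $A(y)$.*

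*Proof.* Cover $Y$ by finitely many closed sets $Y'$, on each of which some fixed $n+1$ rows of $A$ form a matrix $B$ of full rank. The mappings $z\in C(Y,\mathbf R^N)$ for which $Bz$ omits $0$ on $Y'$ form an open set.

This set is dense. Indeed, by (d) we can choose $h$ close to $Bz$ on $Y'$ and omitting $0$, and add to $z$ a small continuous extension of $B^{\mathsf T}(BB^{\mathsf T})^{-1}(h-Bz)$. Take $z$ in the intersection of these finitely many open dense sets, and normalize $Az$. ∎

For $u\in[0,1]^N$, let $\mathbb P_u$ be the law of the random set $R\subset[N]$ that contains each $i$ independently with probability $u_i$. Put
$$V(u):=\sum_iu_i(1-u_i).$$
The next lemma is a version, with parameters, of the method of conditional expectations.

**LEMMA 3.** *Let $\dim Y\le n$ and let $u^0:Y\to[0,1]^N$ be continuous. For each $y$ let $\mathcal B(y)$ be a family of subsets of $[N]$, such that $Y_R:=\{y:R\in\mathcal B(y)\}$ is closed for every $R$. Assume that*
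$$\mathbb P_{u^0(y)}(\mathcal B(y))<\tfrac12e^{-V(u^0(y))/2},\qquad y\in Y.\tag{6}$$
*Then there is a continuous $u:Y\to[0,1]^N$ such that for every $y$ some $R\notin\mathcal B(y)$ satisfies*
$$\|u(y)-\mathbf 1_R\|_1\le40n.\tag{7}$$

*Proof.* The positive continuous functions $\beta(y,R):=\nu^{-1}+(1-\nu\operatorname{dist}(y,Y_R))_+$ decrease to the indicator of $Y_R$ as $\nu\to\infty$. Put
$$P(y,u):=\sum_R\beta(y,R)\mathbb P_u(R),\qquad F(y,u):=\log P(y,u)+\tfrac12V(u).$$
By (6) and compactness we can fix $\nu$ and $\omega\in(0,1)$ such that $F(y,u^0(y))\le-\log2-\omega$ on $Y$. We shall move $u^0$ until $V$ is small, almost without increasing $F$.

*Step 1: directions of concavity.* Fix $(y,u)$, and put $d_i:=u_i(1-u_i)$ and $D:=\operatorname{diag}(d_i)$. If $\|w\|_2\le1$ and $|t|\le1$, then $u+tDw\in[0,1]^N$. Let $\mathbb E$ refer to the law $\beta(y,R)\mathbb P_u(R)/P(y,u)$, and put $\zeta_i:=\mathbf 1_R(i)-u_i$ and $\mu_i:=\mathbb E\zeta_i$. Then
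$$P(y,u+tDw)=P(y,u)\,\mathbb E\prod_i(1+tw_i\zeta_i).$$
Hence the second derivative of $F(y,u+tDw)$ at $t=0$ is
$$Q(w)=\operatorname{Var}\Big(\sum_iw_i\zeta_i\Big)-\sum_ih_iw_i^2,\qquad h_i:=\mathbb E\zeta_i^2+d_i^2.$$
Since $\zeta_i^2=d_i+(1-2u_i)\zeta_i$ and $d_i\le1/4$, we have
$$\tfrac12d_ih_i\le\tfrac12d_i(d_i+|\mu_i|+d_i^2)\le\mu_i^2+d_i^2.$$
Let $\lambda_j\ge0$ be the eigenvalues of the covariance matrix of the variables $\zeta_i/\sqrt{h_i}$ with $d_i>0$. The number of negative eigenvalues of $Q$ equals
$$\#\{j:\lambda_j<1\}\ge\sum_j(1-\lambda_j)=\sum_{d_i>0}\frac{\mu_i^2+d_i^2}{h_i}\ge\tfrac12V(u).$$
On the compact set $\mathcal K:=\{(y,u):V(u)\ge2n+6\}$, the form $Q$ therefore has at least $n+3$ eigenvalues $\le-2\eta$, for some fixed $\eta>0$.

*Step 2: one move.* Let $L_1(w)$ and $L_2(w)$ be the first derivatives of $F$ and $V$ in the direction $Dw$. For $\Lambda>0$, let $A(y,u)$ be the positive part of the symmetric matrix of the form
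$$-Q(w)-\Lambda\big(L_1(w)^2+L_2(w)^2\big)-\eta\|w\|_2^2.$$
The matrix $A$ is continuous and has rank at least $n+1$ on $\mathcal K$. A unit vector $w$ in its range satisfies
$$Q(w)\le-\eta,\qquad |L_1(w)|,\,|L_2(w)|\le\kappa:=(\max\|Q\|/\Lambda)^{1/2}.$$
The second derivatives of $F$ in $u$ are uniformly continuous, and $V$ is concave. So there is $\tau\in(0,1]$, independent of $\Lambda$, such that for these $w$ and $0\le t\le\tau$
$$F(y,u+tDw)\le F(y,u)+\kappa-\eta t^2/4,\qquad V(u+tDw)\le V(u)+\kappa.\tag{8}$$

*Step 3: iteration.* Choose an integer $M$ with $M\eta\tau^2/4>1+\max F-\min F$, and then $\Lambda$ with $M\kappa<\omega$. Given a continuous $u^j$, apply Lemma 2 to $A(y,u^j(y))$ on the closed set where $V(u^j(y))\ge2n+6$. On this set put
$$u^{j+1}:=u^j+t_jDw,\qquad t_j:=\tau\min\{1,\,V(u^j)-2n-6\},$$
with $D$ evaluated at $u^j$. Elsewhere put $u^{j+1}:=u^j$. Then $u^{j+1}$ is continuous.

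Let $u:=u^M$. By (8), $F(y,u(y))<-\log2$, so $\mathbb P_{u(y)}(\mathcal B(y))<1/2$. Moreover, $V(u(y))\le2n+8$. Otherwise (8) would give $V(u^j(y))>2n+7$, hence $t_j=\tau$, for all $j$, and $F$ would decrease by more than its oscillation.

Under $\mathbb P_u$ the mean of $\|u-\mathbf 1_R\|_1$ is $2V(u)$. By Markov's inequality, this distance is at most $8n+32\le40n$ with probability at least $1/2$. Some such $R$ lies outside $\mathcal B(y)$. ∎

## 3. n-TERM APPROXIMATION IN FINITE CONVEX HULLS

In this section and the next, $\Phi=\{\varphi_1,\dots,\varphi_N\}$ and $Tx:=\sum x_i\varphi_i$. Let $\Delta$ be the simplex of probability vectors in $\mathbf R^N$. Define
$$\rho_n(\Phi):=\max_{i_1,\dots,i_n}\ \min_{\|c\|_1=1}\Big\|\sum_{j=1}^nc_j\varphi_{i_j}\Big\|.$$
Repeated indices are allowed and give the value $0$. The sequence $\rho_n$ is non-increasing.

**THEOREM 1.** *There is an absolute integer $C_0$ with the following property. Let $\dim Y\le n$, let $x:Y\to\Delta$ be continuous, and let $\varepsilon>\rho_n(\Phi)$. Then there is a continuous $z:Y\to\Delta$ such that*
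$$|\operatorname{supp}z(y)|\le C_0n,\qquad\|T(x(y)-z(y))\|\le C_0\varepsilon,\qquad y\in Y.$$

We derive the theorem from three lemmas, in which its assumptions are in force. Put $m:=10^7n$ and
$$\mathcal A:=\{(\xi(\varphi_i)+\lambda)_{i=1}^N:\ \xi\in X^*,\ \|\xi\|\le1,\ \lambda\in\mathbf R\}.$$
For $J\subset[N]$ and $t\in\mathbf R^J$, say that $R\subset J$ is *cut out of $J$ at level $t$* if some $g\in\mathcal A$ satisfies $g_i\ge t_i+\varepsilon$ on $R$ and $g_i\le t_i-\varepsilon$ on $J\setminus R$. This is a closed condition on $t$, because $\mathcal A$ is the sum of a compact set and a line.

**LEMMA 4.** *If $|J|\le s$ and $s\ge m$, then at most $2^{0.002s}$ sets are cut out of $J$ at a given level.*

*Proof.* By (a) and (b), it suffices to show that these sets shatter no set $I$ of $2n$ elements. Split $I$ into halves. Each half supports a vector of $\ell_1$-norm one whose image under $T$ has norm less than $\varepsilon$. A suitable combination $c$ of these two vectors satisfies
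$$\|c\|_1=1,\qquad\sum c_i=0,\qquad\|Tc\|<\varepsilon.$$
If $g$ and $g'$ cut $\{i:c_i>0\}$ and its complement out of $I$, then
$$2\varepsilon\le\sum c_i(g_i-g_i')\le2\|Tc\|<2\varepsilon,$$
which is impossible. ∎

The next proof uses a random linear objective, as in the partial colouring method of Eldan and Singh [9].

**LEMMA 5.** *Suppose that $|\operatorname{supp}x(y)|\le s$ on $Y$, where $s\ge m$ is an integer. Then there is a continuous $z:Y\to\Delta$ with $|\operatorname{supp}z|\le0.95s$ and $\|T(x-z)\|\le6\varepsilon$ on $Y$.*

*Proof.* Put $\Lambda:=6\varepsilon+\operatorname{diam}\Phi$. Choose $\eta>0$ with $\eta\le\min\{\varepsilon/8,1/(2N)\}$ and $(\Lambda N+1)\eta\le\varepsilon$. Define
$$I(y):=\{i:x_i(y)\ge\eta\},\qquad\chi_i:=\Lambda(2-x_i/\eta)_+,\qquad u_i^0:=\tfrac12\min\{1,x_i/\eta\}.$$
Let $R\in\mathcal B(y)$ if, for some $J\subset I(y)$ with $|J|\ge0.9s$, the set $R\cap J$ is cut out of $J$ at level $(\chi_i(y)+2.5\varepsilon)_{i\in J}$. The sets $Y_R$ are closed.

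There are at most $2^{0.47s}$ choices of $J$, and $u_i^0=1/2$ on $I(y)$. Lemma 4 therefore gives
$$\mathbb P_{u^0(y)}(\mathcal B(y))\le2^{(0.47+0.002-0.9)s}<\tfrac12e^{-s/8}.$$
Since $V(u^0)\le s/4$, Lemma 3 applies and gives a mapping $u$.

Let $z(y)$ minimize over $\Delta$ the strictly convex function
$$\|T(z-x(y))\|+\sum_i\big(\chi_i(y)+5\varepsilon u_i(y)\big)z_i+\eta\|z\|_2^2.$$
The minimizer is unique, hence continuous in $y$. Since $\chi_ix_i\le\Lambda\eta$, comparison with $z=x(y)$ gives $\|T(z-x)\|\le6\varepsilon$.

Fix $y$. The optimality conditions give $g\in\mathcal A$ with
$$g_i\le\chi_i+5\varepsilon u_i+2\eta z_i\quad\text{for all }i,\qquad\text{with equality if }z_i>0.\tag{9}$$
Some $x_i$ is at least $1/N$, and for this index $\chi_i=0$. Hence all coordinates of $g$ are at most $\Lambda$. Outside $I(y)$ we have $\chi_i>\Lambda$, so $\operatorname{supp}z\subset I(y)$.

Take $R\notin\mathcal B(y)$ satisfying (7), and put
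$$J:=\{i\in\operatorname{supp}z:\ |u_i-\mathbf 1_R(i)|\le1/4\}.$$
By (9), $g$ cuts $R\cap J$ out of $J$ at level $\chi_i+2.5\varepsilon$. Thus $|J|<0.9s$, and $|\operatorname{supp}z|\le0.9s+160n\le0.95s$. ∎

For general $x$, we transfer a fixed fraction of the mass to few terms. The probability estimate is a double sampling argument, as for $\varepsilon$-nets [11].

**LEMMA 6.** *Let $c:=10^{-3}$. There are continuous $v,x':Y\to\Delta$ such that, on $Y$,*
$$|\operatorname{supp}v|\le8m,\qquad\|T(cv+(1-c)x'-x)\|<4\varepsilon.$$

*Proof.* Put $u_i^0:=\min\{1/2,mx_i\}$ and $I(y):=\{i:x_i(y)>1/(2m)\}$. Then $V(u^0)\le\sum u_i^0\le m$ and $|I(y)|\le2m$.

Call $R$ *deceptive* at $y$ if there are $D\subset R$ with $|D|\le cm$ and $g\in\mathcal A$ such that
$$\max_ig_i\le4\varepsilon,\qquad g_i\le0\ \text{ on }(R\setminus D)\cup I(y),\qquad\sum_ig_ix_i(y)\ge4(1-c)\varepsilon.\tag{10}$$
Let $\mathcal B(y)$ consist of the deceptive sets and the sets with more than $5m$ elements. The vectors $g$ in (10) are uniformly bounded, and each condition $i\in I(y)$ is open. Hence the sets $Y_R$ are closed.

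To verify (6), fix $y$. Choose $U$ with law $\mathbb P_{2u^0}$, and let $R$ be a uniformly random subset of $U$. Then $R$ has law $\mathbb P_{u^0}$, and
$$\mathbb P(|U|>5m)\le2^{-5m}\,\mathbb E2^{|U|}\le2^{-5m}e^{2m}\le2^{-2m}.$$

For a deceptive $R$, fix $D$ and $g$, and put $G:=\{i\notin R:g_i\ge2\varepsilon\}$. By (10), the set $\{i:g_i\ge2\varepsilon\}$ has $x$-mass at least $1-2c$, misses $I(y)$, and meets $R$ only within $D$. Therefore
$$\sum_{i\in G}u_i^0\ge(1-3c)m,\qquad\sum_{i\notin G}u_i^0\le3cm.$$
Given $R$, the indices $i\notin R$ belong to $U$ independently, with probabilities $u_i^0/(1-u_i^0)\in[u_i^0,2u_i^0]$. By Chebyshev's inequality, with conditional probability at least $1-4m/(cm)^2>1/2$,
$$|U\cap G|\ge(1-4c)m,\qquad|U\setminus(R\cup G)|\le7cm.$$
In that case $J:=(R\setminus D)\cup(U\cap G)$ satisfies
$$J\subset U,\quad|U\setminus J|\le8cm,\quad|J|\ge(1-4c)m,\quad J\setminus R\text{ is cut out of }J\text{ at level }\varepsilon.\tag{11}$$

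Now condition on $U$, with $|U|\le5m$. By (b), there are at most $2^{0.09m}$ candidates for $J$. By Lemma 4, the probability that one of them satisfies (11) is at most $2^{(0.09+0.01-0.996)m}\le2^{-0.89m}$. Consequently,
$$\mathbb P_{u^0}(\mathcal B(y))\le2^{-2m}+2\big(2^{-2m}+2^{-0.89m}\big)<\tfrac12e^{-m/2}.$$

Let $u$ be given by Lemma 3, and put $E(y):=\{i:u_i(y)>1/2\}\cup I(y)$. Fix $y$, take $R\notin\mathcal B(y)$ satisfying (7), and let $D:=\{i\in R:u_i\le1/2\}$. Then
$$|D|\le80n\le cm,\qquad E(y)\supset(R\setminus D)\cup I(y),\qquad|E(y)|\le8m.$$
By the minimax theorem,
$$\min_{z\in\Delta}\Big(\|T(x-z)\|+4\varepsilon\sum_{i\notin E(y)}z_i\Big)=\max\Big\{\sum_ig_ix_i:\ g\in\mathcal A,\ g\le4\varepsilon\mathbf 1_{[N]\setminus E(y)}\Big\}.$$
Since $R$ is not deceptive, this value is less than $4(1-c)\varepsilon$. A minimizer $z$ thus has $\|T(x-z)\|<4\varepsilon$ and mass greater than $c$ on $E(y)$. Hence $z=cv+(1-c)x'$ with $v,x'\in\Delta$ and $\operatorname{supp}v\subset E(y)$.

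The pairs $(v,x')$ with this support condition and the required strict error bound form a non-empty convex set. For a fixed pair, both conditions are open in $y$. Now apply (c). ∎

*Proof of Theorem 1.* For a continuous $x:Y\to\Delta$, take the infimum of $\max_Y\|T(x-z)\|$ over continuous $z:Y\to\Delta$ with $|\operatorname{supp}z|\le200m$. Let $E^*$ be the supremum of these infima over $x$. It is at most $\operatorname{diam}\Phi$.

Given $x$, take $v,x'$ from Lemma 6, and approximate $x'$ by such a mapping $z'$. The support of $cv+(1-c)z'$ has at most $208m$ elements, and Lemma 5 reduces it to at most $200m$. Hence
$$E^*\le4\varepsilon+(1-c)E^*+6\varepsilon.$$
So $E^*\le10^4\varepsilon$, and we can take $C_0=2\cdot10^9$. ∎

## 4. WEIGHTS FOR ZONOTOPES

Let $Z:=T([-1,1]^N)$. For $w\in(0,\infty)^N$, call $S\subset[N]$ *$w$-free* if
$$\|Tc\|\ge\sum_{i\in S}w_i|c_i|\qquad\text{for all }c\text{ supported in }S.$$
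Subsets of $w$-free sets are $w$-free. Let $\kappa_n$ be the infimum of $\|w\|_1$ over those $w$ for which no $n$-element set is $w$-free. Thus $\kappa_n=0$ for $n>N$.

We shall estimate $\kappa_n$ by the widths of $Z$. Put $C_1:=48C_0$ and $c_1:=1/(24C_0)$.

**LEMMA 7.** *Let $a>\gamma_n(Z)$, and let $S$ be $w$-free with $|S|=C_1n$. Then there is $S'\subset S$ with $|S'|=n$ such that for every $\theta\in\{\pm1\}^{S'}$ some $\xi\in X^*$ satisfies*
$$\|\xi\|\le1,\qquad\sum_{i=1}^N|\xi(\varphi_i)|\le a,\qquad\xi(\varphi_i)=c_1\theta_iw_i\quad(i\in S').\tag{12}$$

*Proof.* Let $\|\cdot\|'$ be the norm with unit ball $B_X+a^{-1}Z$, where $B_X$ is the closed unit ball of $X$. Functionals of norm at most one with respect to $\|\cdot\|'$ satisfy the first two conditions in (12).

Put $\psi_i:=\varphi_i/w_i$, and let $\rho'$ be the number $\rho_n(\{\pm\psi_i\}_{i\in S})$ in the new norm. By the Hahn–Banach theorem, it suffices to prove $\rho'\ge c_1$. Let $\varepsilon>\rho'$ and $s:=|S|$.

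We first choose a space $Y$ and a continuous mapping $x:Y\to[-1/s,1/s]^S$.

If $a>a_n(Z)$, take $Y=S^{2n+1}$ and use a construction of Siegel [18]. The polynomial $p_y$ with coefficient vector $y$ has at most $2n+1$ zeros. By compactness there is $\eta>0$ such that, for every $y$, the inequality $|p_y(i)|<\eta$ holds for at most $2n+1$ indices $i\in S$. Put
$$x_i(y):=\frac{p_y(i)}{s\max\{\eta,|p_y(i)|\}}.$$

Otherwise $a>e_n(Z)$. Take for $Y$ a maximal subset of $\{\pm1\}^S$ with mutual Hamming distances at least $s/4$, and put $x(y):=y/s$. By (b), $|Y|\ge2^{0.18s}>2^n$.

By Lemma 1 in the first case, and by the pigeonhole principle in the second, we have the following property.

(∗) For every continuous $\zeta:Y\to Z$ there are $y,y'$ such that $\|\zeta(y)-\zeta(y')\|\le2a$ and at least $s/4$ coordinates of $x(y)-x(y')$ equal $\pm2/s$.

The vector $\sum x_i\psi_i$ is a convex combination of the $\pm\psi_i$, with continuous coefficients $(\pm x_i)_++(1-\|x\|_1)/(2s)$. Apply Theorem 1 in the new norm, with $3n$ in place of $n$. It gives a continuous $z:Y\to\mathbf R^S$ with $|\operatorname{supp}z|\le3C_0n=s/16$ such that
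$$h(y):=\sum_{i\in S}(x_i(y)-z_i(y))\psi_i\in C_0\varepsilon\,(B_X+a^{-1}Z).$$
By (c), there is a continuous $\zeta:Y\to Z$ with $\|h-C_0\varepsilon a^{-1}\zeta\|<2C_0\varepsilon$. For the points $y,y'$ in (∗), this gives $\|h(y)-h(y')\|\le6C_0\varepsilon$.

On the other hand, at least $s/8$ of the coefficients of $h(y)-h(y')$ equal $\pm2/s$. Since $S$ is $w$-free, $\|h(y)-h(y')\|\ge1/4$. Thus $\varepsilon\ge c_1$. ∎

**LEMMA 8.** *Assume (2), and let $r>1/p$. Then*
$$\kappa_{C_1n}\le C_2\sup_{k\ge n}(k/n)^r\gamma_k(Z),$$
*where $C_2$ depends only on $r,p,K_p$.*

*Proof.* We first show that, for every positive multiple $L$ of $10$,
$$\kappa_{C_1n}\le\frac{400C_1}{c_1}L^2\gamma_n(Z)+\frac{8K_p}{c_1}L^{1/p}\kappa_{Ln/10}.\tag{13}$$
Let $a>\gamma_n(Z)$, and let $w'$ admit no $w'$-free set of $Ln/10$ elements. Put
$$\tau:=K_pL^{1/p},\qquad w^0:=(8\tau/c_1)w',\qquad\delta:=\min_iw_i^0.$$

We use an additive form of iterative reweighting (cf. [1]). As long as there is a $w^t$-free set $S_t$ of $C_1n$ elements, put $w^{t+1}:=w^t+\delta\mathbf 1_{S_t}$. An index of a $w$-free set satisfies $w_i\le\|\varphi_i\|$, so the process stops after a finite number $M$ of steps. Then
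$$\kappa_{C_1n}\le\|w^0\|_1+C_1n\delta M.$$
For (13), it is enough to prove $n\delta M<400L^2a/c_1$. Suppose the contrary.

For $0\le t<M$, Lemma 7 gives a set $S_t'\subset S_t$ and functionals $\xi_{t,\theta}$ satisfying (12) with $w=w^t$. We may take $\xi_{t,-\theta}=-\xi_{t,\theta}$. Choose $L$ independent uniformly distributed pairs $(t_l,\theta^l)$, and put $\xi_l:=\xi_{t_l,\theta^l}$. These functionals are independent and symmetric, so $\mathbb E\|\sum\xi_l\|\le\tau$ by (2).

Consider the $Ln$ *positions* $(l,i)$, $i\in S'_{t_l}$. Call $(l,i)$ *spoiled* if
$$|\xi_{l'}(\varphi_i)|\ge c_1w_i^{t_l}/(2L)\qquad\text{for some }l'\ne l.$$
At the successive times $t$ with $i\in S_t$, the weights $w_i^t$ are at least $\delta,2\delta,3\delta,\dots$. Hence, for a fixed $\xi$ with $\sum|\xi(\varphi_i)|\le a$, the number of pairs $(t,i)$ with $i\in S_t$ and $|\xi(\varphi_i)|\ge c_1w_i^t/(2L)$ is at most $2La/(c_1\delta)$. As $t_l$ is independent of $\xi_{l'}$, the expected number of spoiled positions is at most
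$$L^2\,\frac{2La}{c_1\delta M}\le\frac{Ln}{200}.$$

By Markov's inequality, with probability at least $1/2$ we have both $\|\sum\xi_l\|\le4\tau$ and at most $Ln/50$ spoiled positions. Fix $t_1,\dots,t_L$ so that this holds for at least half of the $2^{Ln}$ choices of signs. For each such choice, $\xi:=(4\tau)^{-1}\sum\xi_l$ has norm at most one, and at every unspoiled position
$$\theta_i^l\,\xi(\varphi_i)\ge c_1w_i^{t_l}/(8\tau)\ge w_i'.\tag{14}$$

There are at most $2^{0.15Ln}$ possible sets of spoiled positions, and each carries at most $2^{0.02Ln}$ sign patterns. So there is a set $J$ of positions on which at least $2^{0.83Ln-1}>2^{0.47Ln}$ distinct sign patterns are realized as in (14). By (a) and (b), all sign patterns are realized on some $Ln/10$ positions.

The indices $i$ of these positions are distinct, since (14) cannot hold for both signs of one index. By (14), they form a $w'$-free set. This contradicts the choice of $w'$ and proves (13).

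Take $L=10C_1b$ with an integer $b\ge2$, and write $k_n:=\kappa_{C_1n}$. Then (13) gives, with an absolute constant $C_3$,
$$k_n\le C_3b^2\gamma_n(Z)+C_3K_pb^{1/p}k_{bn}.$$
Choose $b$ with $C_3K_pb^{1/p}\le b^r/2$. Since $k_n=0$ for large $n$, iteration yields
$$k_n\le C_3b^2\sum_{j\ge0}2^{-j}b^{jr}\gamma_{b^jn}(Z)\le2C_3b^2\sup_{k\ge n}(k/n)^r\gamma_k(Z).\qquad∎$$

## 5. CONTINUOUS ALGORITHMS FOR CONVEX HULLS AND SOLID CLASSES

The family $\Phi$ is now arbitrary. The Alexandroff width supplies the parameter space for Theorem 1.

**LEMMA 9.** *Let $W$ be compact, and let $\Psi$ be a finite family such that every point of $W$ is within $\eta$ of $\operatorname{conv}\Psi$. Then*
$$\sigma^c_{C_0n}(W,\Psi)\le2a_n(W)+\eta+C_0\rho_n(\Psi),$$
*even if only convex combinations are allowed.*

*Proof.* Let $a>a_n(W)$. Take $G:W\to K$ with $\dim K\le n$ and error less than $a$, and put $Y:=G(W)$. Define $T$ and $\Delta$ for $\Psi$. By (c), there is a continuous $x:Y\to\Delta$ with $\|y-Tx(y)\|<a+\eta$. Take $z$ from Theorem 1, with $\varepsilon>\rho_n(\Psi)$. The algorithm $f\mapsto Tz(G(f))$ has error at most $2a+\eta+C_0\varepsilon$. ∎

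**THEOREM 2.** *Let $X$ be a real normed space, and let $W=\overline{\operatorname{conv}}\,\Phi$ be compact. Then, for all $n\ge1$,*
$$\sigma^c_{4C_0n}(W,\Phi)\le(2C_0+2)\,a_n(W),$$
*even if only convex combinations are allowed. In particular, this holds for every compact convex $W$ and the family $\Phi$ of its extreme points.*

*Proof.* Approximation by convex combinations is invariant under translation, so we may assume $0\in W$. Given $2n+2$ elements $\varphi_{i_j}$, apply Lemma 1 to the mapping $F(c):=\sum(c_j)_+\varphi_{i_j}$ on the sphere $\|c\|_1=1$. Since $F(c)-F(-c)=\sum c_j\varphi_{i_j}$, every finite $\Psi\subset\Phi$ satisfies
$$\rho_{4n}(\Psi)\le\rho_{2n+2}(\Psi)\le2a_n(W).$$
Apply Lemma 9 with $4n$ in place of $n$. By compactness, $\Psi$ can be chosen with $\eta$ arbitrarily small. The last assertion follows from the Krein–Milman theorem. ∎

**THEOREM 3.** *Let $X$ be a real normed space satisfying (2), let $r>1/p$, and let $W$ be compact and $\Phi$-solid. Put*
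$$\Omega_n:=\sup_{k\ge n}(k/n)^r\gamma_k(W).$$
*There are an absolute integer $C$ and a constant $C'=C'(r,p,K_p)$ such that, for all $n\ge1$,*
$$\sigma_{Cn}(W,\Phi)\le C'\Omega_n.\tag{15}$$
*If $W$ is also convex, then*
$$\sigma^c_{Cn}(W,\Phi)\le2a_n(W)+C'\Omega_n.\tag{16}$$
*In particular, (3) and (4) hold for convex $W$.*

*Proof.* Assume $\Omega_n<\infty$, and fix $E>C_2\Omega_n$ and $s:=C_1n$. Let $B$ be a solid set defining $W$, and let $Q$ be a finite set of indices. Call $w\in(0,\infty)^Q$ *admissible* if no $s$-element subset of $Q$ is $w$-free.

For every $x\in B$ supported in $Q$,
$$\inf\Big\{\sum_i|x_i|w_i:\ w\text{ admissible}\Big\}\le C_2\Omega_n.\tag{17}$$
Indeed, the zonotope of the family $\{x_i\varphi_i:x_i\ne0\}$ is contained in $W$. Apply Lemma 8 to this family, and divide the resulting weights by $|x_i|$. Where $x_i=0$, choose $w_i>\|\varphi_i\|$.

Take an admissible $w$ with $\sum|x_i|w_i\le E$, and put
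$$\Psi_w:=\{\pm E\varphi_i/w_i\}_{i\in Q}.$$
Then $\sum x_i\varphi_i\in\operatorname{conv}\Psi_w$ and $\rho_s(\Psi_w)<E$. Theorem 1, with $Y$ a single point, approximates $\sum x_i\varphi_i$ by $C_0s$ terms with error at most $C_0E$. Such sums are dense in $W$, and (15) follows.

Now let $W$ be convex. The convex hull of a solid set is solid, so we may assume that $B$ is convex. We need one weight that serves the whole class.

Given $\eta>0$, choose finitely many $x^j\in B$ such that the sums $\sum_ix_i^j\varphi_i$ form an $\eta$-net of $W$. Let $Q$ contain their supports. Let $B_0\subset B$ be the convex hull of the vectors $(|x_i^j|)_i$, and let $\mathcal W$ be the convex hull of the admissible weights. As $B_0$ is compact, the minimax theorem and (17) give
$$\inf_{w\in\mathcal W}\max_{x\in B_0}\sum_ix_iw_i=\max_{x\in B_0}\inf_{w\in\mathcal W}\sum_ix_iw_i\le C_2\Omega_n<E.$$
Thus there is a convex combination $w=\sum\lambda_\alpha w^\alpha$ of admissible weights for which $\operatorname{conv}\Psi_w$ contains the whole net.

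We claim that no set $S$ of $2s$ elements is $2w$-free. For each $i$, the indices $\alpha$ with $w_i^\alpha\le2w_i$ have $\lambda$-mass at least $1/2$. Hence for some $\alpha$ this inequality holds for at least $s$ indices $i\in S$. If $S$ were $2w$-free, these indices would form a $w^\alpha$-free set, which is impossible.

Therefore $\rho_{2s}(\Psi_w)\le2E$. A continuous algorithm from $\Psi_w$ is also one from $\Phi$, with no more terms. Lemma 9 now gives
$$\sigma^c_{2C_0s}(W,\Phi)\le2a_n(W)+\eta+2C_0E.$$
This proves (16) with $C=2C_0C_1$ and $C'=2C_0C_2$.

Inequality (3) follows since $\gamma_k\le a_k$. To obtain (4), apply (3) with an exponent strictly between $1/p$ and $r$, and use (1) and monotonicity in $n$. ∎

## 6. SHARPNESS OF THE THRESHOLD

For $1<q<\infty$, the dual of $L_q=L_q(\mathbf T^d)$ has type $\min\{2,q/(q-1)\}$. For $q=\infty$ we take $p=1$. In both cases Theorem 3 applies when $r>r_q$.

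**THEOREM 4.** *Let $1\le q\le\infty$ and $0<r\le r_q=\max\{1/2,1-1/q\}$. There are a family $\Phi$ in $L_q$ and a compact convex $\Phi$-solid class $W$ such that*
$$a_n(W)\ll n^{-r},\qquad\sigma_n^c(W,\Phi)\ge\sigma_n(W,\Phi)\gg n^{-rr_q/(1+r)}.$$
*Since $r_q<1+r$, inequalities (3) and (15) fail for this $r$.*

*Proof.* Put $s:=\max\{2,q\}$, so that $r_q=1-1/s$. The space $\ell_s$, read as $c_0$ if $s=\infty$, embeds isomorphically in $L_q$. It therefore suffices to work in $\ell_s$.

Label its unit vectors as $g_j$ and $g_{j,i}$, where $j\ge1$ and $1\le i\le2^j$. Put
$$\varphi_{j,i}:=j^{-r-1/s}\,2^{-j}g_j+2^{-j(r+1/s)}g_{j,i}.$$
Let $W$ be the closure of the set of finite sums $\sum x_{j,i}\varphi_{j,i}$ with $|x_{j,i}|\le1$. It lies in a coordinate parallelepiped whose $k$th largest side is $\ll k^{-r-1/s}$. Hence $W$ is compact, and coordinate projections give $a_n(W)\ll n^{-r}$.

Approximate $f:=\sum_{j,i}\varphi_{j,i}\in W$ by an $n$-term sum $\sum c_{j,i}\varphi_{j,i}$ with $n_j$ terms in the $j$th block. Suppose that $n_j\le2^{j-2}$.

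If $\sum_ic_{j,i}\le2^{j-1}$, the error in the coordinate $g_j$ is at least $j^{-r-1/s}/2$. Otherwise $n_j\ge1$, and the sum of $c_{j,i}-1$ over the terms used is at least $2^{j-2}$. By Hölder's inequality, the error in the coordinates $g_{j,i}$ is then at least
$$\tfrac14\,2^{j(r_q-r)}n_j^{-r_q}\ge\tfrac14\,n_j^{-r_q}.$$

Take $J:=\lceil n^{r_q/(1+r)}\rceil$. At least half of the blocks $J<j\le2J$ have $n_j\le2n/J$, and $2n/J\le2^{j-2}$ for large $n$. The blocks have disjoint supports, so the total error is
$$\gg J^{1/s}\min\{J^{-r-1/s},(J/n)^{r_q}\}=J^{-r}.\qquad∎$$

**Example.** The unit ball of a Hilbert space compactly embedded in $X$ is solid with respect to *every* orthonormal basis of that Hilbert space. Whenever (4) applies, all these bases are therefore optimal in order for continuous approximation in $X$.

Let $W$ be the unit ball of the Sobolev space $W_2^s(\mathbf T^d)$, let $1<q\le\infty$, and let $s/d>r_q$. The widths of $W$ in $L_q$ have order $n^{-s/d}$ [3, 6]. Thus every orthonormal basis $\Phi$ of $W_2^s(\mathbf T^d)$ satisfies
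$$\sigma_n^c(W,\Phi)\asymp n^{-s/d}\qquad\text{in }L_q.$$
For $s>d$ this includes the trigonometric system in the uniform norm. There the order of $\sigma_n$, without continuity, is due to DeVore and Temlyakov [4].

## REFERENCES

1. K. L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small, *J. ACM* **42** (1995), 488–499.
2. R. DeVore, R. Howard, and C. Micchelli, Optimal nonlinear approximation, *Manuscripta Math.* **63** (1989), 469–478.
3. R. DeVore, G. Kyriazis, D. Leviatan, and V. Tikhomirov, Wavelet compression and nonlinear n-widths, *Adv. Comput. Math.* **1** (1993), 197–214.
4. R. DeVore and V. Temlyakov, Nonlinear approximation by trigonometric sums, *J. Fourier Anal. Appl.* **2** (1995), 29–48.
5. Dinh Dung, Continuous algorithms in n-term approximation and non-linear widths, *J. Approx. Theory* **102** (2000), 217–242.
6. Dinh Dung and Vu Quoc Thanh, On nonlinear n-widths, *Proc. Amer. Math. Soc.* **124** (1996), 2757–2765.
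7. M. Dolbeault, D. Krieg, and M. Ullrich, A sharp upper bound for sampling numbers in $L_2$, *Appl. Comput. Harmon. Anal.* **63** (2023), 113–134.
8. D. L. Donoho, Unconditional bases are optimal bases for data compression and for statistical estimation, *Appl. Comput. Harmon. Anal.* **1** (1993), 100–115.
9. R. Eldan and M. Singh, Efficient algorithms for discrepancy minimization in convex sets, *Random Structures Algorithms* **53** (2018), 289–307.
10. J. Elton, Sign-embeddings of $l_1^n$, *Trans. Amer. Math. Soc.* **279** (1983), 113–124.
11. D. Haussler and E. Welzl, ε-nets and simplex range queries, *Discrete Comput. Geom.* **2** (1987), 127–151.
12. A. Hinrichs, E. Novak, and J. Vybíral, Linear information versus function evaluations for $L_2$-approximation, *J. Approx. Theory* **153** (2008), 97–107.
13. W. Hurewicz and H. Wallman, "Dimension Theory," Princeton Univ. Press, Princeton, 1941.
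14. Y. Li and J. W. Siegel, Entropy-based convergence rates of greedy algorithms, arXiv:2304.13332.
15. G. Pisier, Remarques sur un résultat non publié de B. Maurey, *in* "Séminaire d'Analyse Fonctionnelle 1980–1981," Exp. V, École Polytechnique, Palaiseau, 1981.
16. V. Reis and T. Rothvoss, Approximate Carathéodory bounds via discrepancy theory, arXiv:2207.03614.
17. N. Sauer, On the density of families of sets, *J. Combin. Theory Ser. A* **13** (1972), 145–147.
18. J. W. Siegel, Sharp lower bounds on the manifold widths of Sobolev and Besov spaces, arXiv:2402.04407.
19. T. Winckelman, The Gelfand width of the ReLU atomic norm ball in $L^2$, arXiv:2612.02485.
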